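\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\conv}{\operatorname{conv}}

\title{Finite Convergence of SDDP for Multistage Robust\\ Spectral Risk Optimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite convergence theorem of Wu, Xu and Zheng for stochastic dual dynamic programming (SDDP) with distributionally robust average randomized spectral risk measures. One backward induction along the sampled paths treats the lower and the upper bounds together. It does not count the possible cuts or require the approximations or the policy to stabilize. With probability one, and for arbitrary optimal primal and dual solutions of the subproblems, the lower bound becomes exact and the gap falls below any positive tolerance. The upper bound also becomes exact when there are finitely many trial points, a property on which the original proof relies. We prove this property when the forward subproblems are solved at vertices, as by the simplex method. An example shows that some restriction on tie-breaking is needed for an exact upper bound.

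\medskip\noindent
\textbf{Keywords:} spectral risk measure, DR-MARSRM, SDDP, finite convergence
\end{abstract}

\section{Introduction}

Stochastic dual dynamic programming (SDDP), due to Pereira and Pinto \cite{PP}, approximates the cost-to-go functions of a multistage linear program from below by cuts computed along sampled paths. Philpott et al.~\cite{PdF} complement the cuts with a deterministic upper approximation, which remains available when the decision maker is risk averse. Wu et al.~\cite{WXZ} use the two approximations, the latter in the penalized form of Park et al.~\cite{Park}, to solve a multistage problem with distributionally robust average randomized spectral risk measures (DR-MARSRM). Their main theorem \cite[Theorem 4.2]{WXZ} says that, with probability one, both bounds reach the optimal value after finitely many iterations.

The established route to such results is that of Philpott and Guan \cite{PG} and Shapiro \cite{Sh}; see Guigues and Bandarra \cite{GB} for a detailed multicut version. An induction over the vertices of the dual subproblems shows that only finitely many cuts occur, so that the lower approximations eventually stop changing. A second induction shows that the resulting policy is optimal on the whole scenario tree. Wu et al.\ follow \cite{Sh} for the lower bound and add a further induction for the upper bound. Another line of research dispenses with dual vertices, but gives asymptotic or approximate optimality for continuous states. It includes Girardeau et al.~\cite{GLP}, Guigues \cite{Gu}, Lan \cite{Lan}, Zhang and Sun \cite{ZS} and, recently, Lecl\`ere \cite{Le}.

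In this paper, we take the required finiteness from the true cost-to-go functions, which do not change during the algorithm. They divide the states into finitely many cells, and a cut which is exact at one point of a cell is exact on the entire cell. The paper makes two contributions.

\begin{itemize}
\item \textbf{A shorter proof.} A cell which is visited infinitely often is followed by every outcome infinitely often. This observation and two chains of inequalities settle both bounds in one induction. The count of the cuts and the analysis of a limiting policy are no longer needed, and the dual solutions may be arbitrary optimal ones.

\item \textbf{The role of tie-breaking.} The statement in \cite{WXZ} does not specify how to choose among optimal solutions of a subproblem, while its proof for the upper bound asserts that only finitely many candidate solutions occur. We use this property only for exactness of the upper bound, and derive it when the forward pass returns vertices or the optimal policy is unique. Under unrestricted tie-breaking, the upper bound may never be exact.
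\end{itemize}

Several ingredients are known. That a supporting hyperplane touches a polyhedron in a whole face is a textbook fact, and Fang et al.~\cite[proof of Proposition 2]{Fang} count faces of a fixed dual polyhedron to allow arbitrary dual solutions in deterministic Benders decomposition. Backward induction on the error at the trial points is the scheme of \cite{GLP,Gu}. Comparison with a nearby earlier trial point is the idea behind the saturation arguments of \cite{Lan,ZS}. Our contribution is to combine these ideas, so that the induction yields equalities after finitely many iterations.

Section 2 describes the risk measure, and Section 3 the model and the algorithm. Section 4 contains the convergence proof. Section 5 gives the example on tie-breaking, and Section 6 concludes.

As for notation, $[T]=\{1,\dots,T\}$ and $ab$ is the scalar product of vectors $a$ and $b$. Inequalities between vectors, and sums of a vector and a scalar, are componentwise. A polytope is a bounded polyhedron. We freely use linear programming duality and the fact that a projection of a polyhedron is a polyhedron.

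\section{Randomized Spectral Risk and Its Robust Counterpart}

At stage $t$ there are $K_t$ outcomes with probabilities $p_{t,j}>0$, so a random loss is a vector $v\in\R^{K_t}$. For $\alpha\in[0,1)$, its conditional value-at-risk is the value of a dual pair of linear programs (see e.g.\ \cite{SDR}):
\[
\CVaR_\alpha(v)=\max\Big\{\pi v:\ 0\le \pi_j\le \frac{p_{t,j}}{1-\alpha},\ \sum_j\pi_j=1\Big\}
=\min_{\eta\in\R}\Big\{\eta+\sum_j \frac{p_{t,j}(v_j-\eta)_+}{1-\alpha}\Big\}.
\]
In the model of \cite{WXZ}, each of finitely many preference states $l$ has a spectral risk measure given by a finite sum $\sum_k\beta_{t,l,k}\CVaR_{\alpha_{t,k}}$, where $\beta_{t,l,k}\ge0$ and $\sum_k\beta_{t,l,k}=1$. The distribution of $l$ lies in a nonempty polytope $\mathcal Q_t=\{q\ge0:F_tq=f_t\}$, whose equations impose total mass one and the prescribed moments. The robust average risk is
\[
R_t(v):=\max_{q\in\mathcal Q_t}\sum_{l,k}q_l\beta_{t,l,k}\CVaR_{\alpha_{t,k}}(v).
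\]
All the maxima above are attained at vertices of fixed polytopes. Consequently
\begin{equation}\label{eq:R}
R_t(v)=\max_{\pi\in\Pi_t}\pi v\quad\text{for a finite set $\Pi_t$ of probability vectors.}
\end{equation}

For computation, \cite{WXZ} uses the linear program
\begin{equation}\label{eq:LP}
R_t(v)=\min\big\{f_t\zeta:\ w=(\zeta,\eta,\Delta)\in H_t,\ \ v_j\le\eta_k+\Delta_{k,j}\ \text{for all }k,j\big\},
\end{equation}
where $H_t$ is the polyhedron defined by $\Delta\ge0$ and
\[
\sum_k\beta_{t,l,k}\Big(\eta_k+\sum_j\frac{p_{t,j}\Delta_{k,j}}{1-\alpha_{t,k}}\Big)\le(F_t^\top\zeta)_l\quad\text{for all }l.
\]
To verify \eqref{eq:LP}, minimize each bracket separately, which gives $\CVaR_{\alpha_{t,k}}(v)$. The remaining problem in $\zeta$ is the dual of the maximization over $\mathcal Q_t$.

\section{Multistage Robust Risk Minimization}

\subsection{The DR-MARSRM Model}

The outcomes at different stages are independent. The first stage is deterministic, so $K_1=1$, and $x_0$ is given. Set $K_{T+1}=1$ and $R_{T+1}(v)=v$. For $t\in[T]$, $j\in[K_t]$ and a function $W$ with $K_{t+1}$ components, define
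\begin{align}
\X_{t,j}(x)&:=\{y\in\R^{n_t}_+:A_{t,j}y=b_{t,j}-E_{t,j}x\},\nonumber\\
B_{t,j}W(x)&:=\inf_{y\in\X_{t,j}(x)}\big\{c_{t,j}y+R_{t+1}(W(y))\big\}.\label{eq:B}
\end{align}
Here $\inf\emptyset=+\infty$, and $R_{t+1}(v)=+\infty$ if a component of $v$ is $+\infty$. The cost-to-go functions $V_t=(V_{t,j})_{j\in[K_t]}$ and the optimal value $\vartheta$ of DR-MARSRM are
\[
V_{T+1}:=0,\qquad V_{t,j}:=B_{t,j}V_{t+1},\qquad \vartheta:=V_{1,1}(x_0).
\]
Let $D_t$ be the set of reachable states: $D_0=\{x_0\}$, and $D_t$ is the union of the sets $\X_{t,j}(x)$ over $x\in D_{t-1}$ and $j\in[K_t]$. By \eqref{eq:R}, the operators are monotone:
\begin{equation}\label{eq:mono}
W\le W'\ \text{on }D_t\quad\Longrightarrow\quad B_{t,j}W\le B_{t,j}W'\ \text{on }D_{t-1}.
\end{equation}

We work under the conditions of \cite{WXZ} on the recourse, the penalty constants and the initial cuts.

\begin{assumption}\label{as}
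(a) For $t\in[T]$, $j\in[K_t]$ and $x\in D_{t-1}$, the set $\X_{t,j}(x)$ is nonempty and compact.

(b) For $t\ge2$, the constant $M_t\geq 0$ bounds the Lipschitz modulus of every $V_{t,j}$ on $\conv D_{t-1}$ in the $1$-norm.

(c) For $t\ge2$, the initial cuts $\ell^0_{t,j}$ are affine and satisfy $\ell^0_{t,j}\le V_{t,j}$ on $D_{t-1}$.
\end{assumption}

\subsection{The SDDP Scheme}

We state Algorithms 3 and 4 of \cite{WXZ} in this notation. They maintain lower approximations $L_t^i=(L^i_{t,j})_j$ and upper approximations $U_t^i=(U^i_{t,j})_j$, with $L^0_{t,j}=\ell^0_{t,j}$ and $L^i_{T+1}=U^i_{T+1}=0$. Each subproblem becomes a linear program through \eqref{eq:LP}. Iteration $i=1,2,\dots$ has three steps.

\medskip\noindent\textbf{Forward pass.}
Set $x_0^i=x_0$. For $t=1,\dots,T$, draw an outcome $j=j_t^i$ with distribution $p_t$, and let $x_t^i$ be any minimizer in $B_{t,j}L_{t+1}^{i-1}(x_{t-1}^i)$. We call $x_1^i,\dots,x_{T-1}^i$ the \emph{trial points}. The lower bound is $\underline\vartheta^i:=B_{1,1}L_2^{i-1}(x_0)$.

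\medskip\noindent\textbf{Backward pass.}
For $t=T,\dots,2$ and every $j\in[K_t]$, solve the subproblem $B_{t,j}L^i_{t+1}(x^i_{t-1})$. The dual objective at any optimal dual solution, viewed as a function of the state, is an affine cut $\ell^i_{t,j}$. By duality,
\begin{equation}\label{eq:cut}
\ell^i_{t,j}\le B_{t,j}L^i_{t+1},\quad\text{with equality at }x^i_{t-1}.
\end{equation}
Set $L^i_{t,j}:=\max\{L^{i-1}_{t,j},\ell^i_{t,j}\}$.

\medskip\noindent\textbf{Upper bound.}
For $t=T,\dots,2$ and every $j\in[K_t]$, compute $u^i_{t,j}:=B_{t,j}U^i_{t+1}(x^i_{t-1})$ and set
\begin{equation}\label{eq:U}
U^i_{t,j}(x):=\min\Big\{\sum_{m\le i}\theta_mu^m_{t,j}+M_t\Big\|x-\sum_{m\le i}\theta_mx^m_{t-1}\Big\|_1:\ \theta\ge0,\ \sum_{m\le i}\theta_m=1\Big\}.
\end{equation}
The upper bound is $\overline\vartheta^i:=B_{1,1}U_2^i(x_0)$.

\medskip
As usual, the solver's choices are measurable and do not anticipate samples. Thus $j_t^i$ is independent of the history preceding its use, which includes $x^i_{t-1}$. For the analysis we let the iterations continue indefinitely.

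\section{Convergence of the Scheme}

\subsection{Cells and Validity of the Bounds}

We begin with the structure of the true cost-to-go functions.

\begin{lemma}\label{lem:cell}
Let Assumption \ref{as}(a) hold and let $t\in[T]$. Then $D_{t-1}$ is bounded, and each $V_{t,j}$ has a polyhedral epigraph and is finite on $\conv D_{t-1}$. Moreover, $D_{t-1}$ has a finite partition into Borel sets, called \emph{cells}, with the following property for every $j$. If an affine function $\ell$ satisfies $\ell\le V_{t,j}$ on $D_{t-1}$, with equality at one point of a cell, then $\ell=V_{t,j}$ on that cell.
\end{lemma}

\begin{proof}
Compactness implies $\{y\ge0:A_{t,j}y=0\}=\{0\}$. Hence $\{(x,y):x\in P,\ y\in\X_{t,j}(x)\}$ is a polytope whenever $P$ is one. By projection, each reachable set is a finite union of polytopes. Going backward from $T$, the infimum defining $V_{t,j}(x)$ is attained or equals $+\infty$, and the epigraph of $V_{t,j}$ is the projection onto $(x,r)$ of the polyhedron
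\[
\{(x,r,y,v):\ y\in\X_{t,j}(x),\ \ v\ge V_{t+1}(y),\ \ r\ge c_{t,j}y+\pi v\ \text{for all }\pi\in\Pi_{t+1}\}.
\]
The function is finite on $D_{t-1}$ by Assumption \ref{as}(a), and so on its convex hull.

The set $\Gamma_j:=\{(x,r):x\in D_{t-1},\ r\ge V_{t,j}(x)\}$ is therefore a finite union of polyhedra. Membership in it is determined by the signs ($-$, $0$ or $+$) of finitely many affine functions. Put $x$ and $x'$ in the same cell if, for every $j$, these signs agree at $z=(x,V_{t,j}(x))$ and $z'=(x',V_{t,j}(x'))$. In that case $z+s(z-z')$ has the same signs for small $s>0$, and so lies in $\Gamma_j$. The affine function $h(x,r):=r-\ell(x)$ is nonnegative on $\Gamma_j$. If $h(z)=0$, then $0\le h(z+s(z-z'))=-s\,h(z')$, whence $h(z')=0$.
\end{proof}

Next we check that the bounds are valid. This is \cite[Theorem 4.1]{WXZ}, and the argument is standard.

\begin{theorem}\label{thm:valid}
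Under Assumption \ref{as}, $L^i_t\le V_t\le U^i_t$ on $D_{t-1}$ for all $i\ge1$ and $t\ge2$. In particular, $\underline\vartheta^i\le\vartheta\le\overline\vartheta^i$.
\end{theorem}

\begin{proof}
The claim is trivial at stage $T+1$. Suppose it holds at stage $t+1$ for all iterations. By \eqref{eq:mono} and \eqref{eq:cut}, every cut $\ell^m_{t,j}$ lies below $V_{t,j}$ on $D_{t-1}$, and $u^m_{t,j}\ge V_{t,j}(x^m_{t-1})$. For $x\in D_{t-1}$ and any convex combination $\bar x=\sum_m\theta_mx^m_{t-1}$, Lipschitz continuity and convexity give
\[
V_{t,j}(x)\le V_{t,j}(\bar x)+M_t\|x-\bar x\|_1\le\sum_m\theta_mu^m_{t,j}+M_t\|x-\bar x\|_1 .
\]
Thus the claim holds at stage $t$. The bounds on $\vartheta$ follow from \eqref{eq:mono}.
\end{proof}

\subsection{Finite Convergence}

Probability enters only through the following fact of Borel--Cantelli type.

\begin{lemma}\label{lem:sample}
Fix $t\ge2$ and a Borel map $\kappa$ from $D_{t-1}$ to a Euclidean space. With probability one, every value taken infinitely often by $\kappa(x^i_{t-1})$ is taken infinitely often with $j^i_t=j$, for each $j\in[K_t]$.
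\end{lemma}

\begin{proof}
Fix $n$ and $j$, and call $m\ge n$ a return if $\kappa(x^m_{t-1})=\kappa(x^n_{t-1})$. Whether $m$ is a return is known before $j^m_t$ is drawn. So the probability that there are at least $r$ returns, the first $r$ of which all have $j_t^m\ne j$, is at most $(1-p_{t,j})^r$. Let $r\to\infty$. Almost surely, for all $n$ and $j$, if there are infinitely many returns then one of them has $j_t^m=j$. Apply this at arbitrarily large $n$ at which the given value occurs.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, the following statements hold with probability one, whichever optimal solutions of the subproblems are used.
\begin{enumerate}
\item[\rm(i)] For all large $i$, $\underline\vartheta^i=\vartheta$ and each $x^i_t$ solves the true stage problem at $(x^i_{t-1},j^i_t)$. Also $\overline\vartheta^i\to\vartheta$, so every positive tolerance on the gap is met after finitely many iterations.
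\item[\rm(ii)] If only finitely many distinct trial points occur, then $\underline\vartheta^i=\vartheta=\overline\vartheta^i$ for all large $i$.
\item[\rm(iii)] Only finitely many distinct trial points occur if the forward pass returns vertices of its linear programs, or if the optimal policy is unique.
\end{enumerate}
\end{theorem}

In (iii), free variables are split into nonnegative parts as in the simplex method. An optimal policy is one which solves the true stage problems along every scenario.

\begin{proof}
For each $\delta\in\{1,\frac12,\frac13,\dots\}$, divide the cells of each $D_{t-1}$ into finitely many Borel pieces of diameter at most $\delta$, and label a state by the index of its piece. For $\delta=0$, label a state by itself. Fix a run on which the conclusion of Lemma \ref{lem:sample} holds for all these countably many labellings.

Take any of the positive $\delta$ for (i), and $\delta=0$ for (ii). In either case only finitely many labels occur, so from some iteration on we see only labels which occur infinitely often. Lemma \ref{lem:sample} then gives, for each $t\ge2$ and each $m_0\geq1$:
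\begin{quote}
$(*)$\quad For all large $i$ and every $j\in[K_t]$, there is an $m$ with $m_0\le m<i$ and $j_t^m=j$ such that $x^m_{t-1}$ and $x^i_{t-1}$ lie in the same cell and $\|x^m_{t-1}-x^i_{t-1}\|_1\le\delta$.
\end{quote}

Put $\varepsilon_t:=2\delta\sum_{s=t}^TM_s$. We claim that, for $t=T+1,\dots,2$ and all large $i$,
\begin{equation}\label{eq:claim}
L_t^{i-1}(x^i_{t-1})=V_t(x^i_{t-1})\qquad\text{and}\qquad U^i_t(x^i_{t-1})\le V_t(x^i_{t-1})+\varepsilon_t .
\end{equation}
This is trivial at stage $T+1$. Let $t\in[T]$, and suppose it holds at stage $t+1$ from iteration $m_0$ on. For $m\ge m_0$, write $x=x^m_{t-1}$, $y=x^m_t$ and $j=j^m_t$. Then
\begin{equation}\label{eq:low}
\begin{aligned}
V_{t,j}(x)&\le c_{t,j}y+R_{t+1}(V_{t+1}(y))=c_{t,j}y+R_{t+1}(L^{m-1}_{t+1}(y))\\
&=B_{t,j}L^{m-1}_{t+1}(x)\le B_{t,j}L^m_{t+1}(x)\le V_{t,j}(x).
\end{aligned}
\end{equation}
We have used, in order, feasibility of $y$, the induction hypothesis, the choice of $y$ in the forward pass, and $L^{m-1}_{t+1}\le L^m_{t+1}\le V_{t+1}$ on $D_t$. So equality holds throughout, and $y$ solves the true stage problem. By the induction hypothesis and \eqref{eq:R}, it follows that
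\begin{equation}\label{eq:up}
B_{t,j}U^m_{t+1}(x)\le c_{t,j}y+R_{t+1}(V_{t+1}(y)+\varepsilon_{t+1})=V_{t,j}(x)+\varepsilon_{t+1}.
\end{equation}

Suppose $t\ge2$. Given a large $i$ and any $j$, choose $m$ by $(*)$. By \eqref{eq:cut} and \eqref{eq:low}, the cut $\ell^m_{t,j}$ equals $V_{t,j}$ at $x^m_{t-1}$. By Lemma \ref{lem:cell}, it also equals $V_{t,j}$ at $x^i_{t-1}$. Since $\ell^m_{t,j}\le L^{i-1}_{t,j}\le V_{t,j}$ on $D_{t-1}$, the equality in \eqref{eq:claim} follows. For the inequality, take $\theta_m=1$ in \eqref{eq:U} and use \eqref{eq:up}:
\[
U^i_{t,j}(x^i_{t-1})\le u^m_{t,j}+M_t\delta\le V_{t,j}(x^m_{t-1})+\varepsilon_{t+1}+M_t\delta\le V_{t,j}(x^i_{t-1})+\varepsilon_t .
\]
This completes the induction. At $t=1$, relations \eqref{eq:low} and \eqref{eq:up} say that $\underline\vartheta^m=\vartheta$ and $\overline\vartheta^m\le\vartheta+\varepsilon_2$ for all large $m$. In view of Theorem \ref{thm:valid}, letting $\delta\downarrow0$ proves (i), and taking $\delta=0$ proves (ii).

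For (iii), let $t<T$, $x=x^i_{t-1}$ and $j=j^i_t$. By \eqref{eq:LP}, the forward linear program has feasible set $P(L^{i-1}_{t+1})$, where
\[
P(W):=\{(y,w):\ y\in\X_{t,j}(x),\ w\in H_{t+1},\ W_{j'}(y)\le\eta_k+\Delta_{k,j'}\ \text{for all }k,j'\},
\]
with the same splitting of the free variables for every $W$. We have $P(V_{t+1})\subset P(L^{i-1}_{t+1})$. For large $i$, the returned vertex of the larger set belongs to the smaller one, by the equality in \eqref{eq:claim}. It is therefore a vertex of the polyhedron $P(V_{t+1})$, which depends on the iteration only through $(x,j)$. Hence, if $x^i_{t-1}$ takes finitely many values, so does $x^i_t$. Starting from $x_0^i=x_0$ gives the assertion. Finally, if the optimal policy is unique, then by (i) every late forward pass follows that policy along one of finitely many scenarios.
\end{proof}

\begin{remark}\label{rem}
One may also recompute all the stored upper values at each iteration, using the current upper approximation of the next stage. The proof of Theorem \ref{thm:valid} applies unchanged. Since $U^i_t\le U^m_t$ for $m\le i$, backward induction with \eqref{eq:mono} shows that the new approximations lie below the $U^i_t$. Theorem \ref{thm:main} thus covers this variant too.
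\end{remark}

\section{An Example on Tie-Breaking}

The next example shows that the conclusion of Theorem \ref{thm:main}(ii) can fail if its hypothesis is dropped.

\begin{example}
Let $T=3$, let all costs be zero, and let the risk measures be expectations. The first decision is $x_1=(a,1-a)$ with $a\in[0,1]$. Stage 2 has two equally likely outcomes, labelled $j=0,1$, and its constraints force $x_2=(a,j)$. Stage 3 has one outcome and forces $x_3=0$. Then $\vartheta=0$, and Assumption \ref{as} holds with $M_2=M_3=1$ and zero initial cuts. All later cuts may be taken to be zero, so every $a$ is optimal in every forward pass.

Let the solver break ties by bisection:
\[
a^1=\tfrac12,\qquad a^{i+1}=a^i+(2j^i_2-1)\,2^{-(i+1)} .
\]
If $j_2^m=1$, all later points are larger than $a^m$. If $j_2^m=0$, they are all smaller. Hence the two intervals $I^i_j:=\conv\{a^m:m\le i,\ j_2^m=j\}$, $j=0,1$, are disjoint for every $i$.

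All terms in \eqref{eq:U} are nonnegative. So $U^i_{3,1}(a,j)=0$ only if $(a,j)$ lies in the convex hull of the points $(a^m,j_2^m)$, $m\le i$, that is, only if $a\in I^i_j$. For $m\le i$ it follows that $u^m_{2,j}=0$ only if $a^m\in I^i_j$. Applying \eqref{eq:U} again, $U^i_{2,j}(a,1-a)=0$ only if $a\in I^i_j$. The continuous function $\frac12(U^i_{2,0}+U^i_{2,1})$ is therefore positive on the compact first-stage feasible set. Thus $\overline\vartheta^i>\vartheta$ for every $i$ and every sequence of samples. The same reasoning applies to the variant in Remark \ref{rem}.
\end{example}

\section{Concluding remarks}

We have obtained finite convergence of both SDDP bounds for DR-MARSRM from one induction along the sampled paths. Parts (i) and (ii) of Theorem \ref{thm:main} use the risk measure only through \eqref{eq:R}. They therefore hold for the multicut scheme with any coherent risk measures whose dual sets are polytopes, including the case of a known preference distribution. The number of cells may be very large, and the proof gives no useful estimate of the number of iterations. It would be interesting to know whether bounds polynomial in the horizon, such as those of \cite{Le} for expected costs, hold for the gap studied here.

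\end{document}
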